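\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}

\title{One Switch and One Sensor for the Identifiability of Diffusion and Wave Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies identifiability by switching feedback, without probing, when both the state and the uncertain parameter are infinite-dimensional. For the heat and the wave equation, we switch a known boundary gain between two levels according to a fixed schedule, and record one scalar output over an infinite horizon. For a generic continuous gain, this record determines a compact connected Riemannian manifold, given only its boundary and the boundary area element. The initial state and the sensor are unknown and need only be nonzero. If the boundary is connected and the medium is known near it, a suitable smooth gain on an arbitrarily small patch suffices. In a Euclidean domain one then recovers the wave speed or heat capacity, the potential and, if the sensor is known, the initial state. The results rest on universal switching signals for self-adjoint systems with discrete spectrum. For diffusion the signal is explicit, has any prescribed dwell time, and needs only sampled outputs.
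\end{abstract}

\section{Introduction}

Whether a plant can be identified from the data it produces in closed loop is one of the oldest questions of system identification. A probing signal settles it, but keeps the plant from coming to rest. Battistelli and Tesi \cite{BT}, building on results for finite uncertainty sets \cite{BBT}, showed that feedback alone is enough for finite-dimensional linear plants. Suppose that the parameters range over an analytic manifold of dimension $M$. Under natural observability and distinguishability conditions, almost every controller that switches among $2M+1$ linear modes is then \emph{discerning}: it tells any two parameter values apart, from every nonzero initial state. The count comes from \cite{Sontag}.

In heat conduction and acoustics the unknown is a function or a shape, so this count gives nothing. The single-experiment results known to us for such plants are of two kinds. The first uses an external input rich enough to contain many experiments \cite{KLLY,Lopez,Random}. The second uses a free trajectory of a time-invariant equation, and recovers coefficients and initial state under hypotheses on one or the other. It goes back at least to \cite{SM}, includes the joint recovery of sound speed and source in photoacoustic tomography \cite{LU}, and is currently active \cite{Feiz,Passive1,Passive2}. Some hypothesis is unavoidable there, because a trajectory that starts at an eigenfunction reveals a single mode.

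Here we show that a two-position switch removes every hypothesis on the initial state except that it be nonzero. It also reduces the required measurement to \emph{one scalar signal}. The plant is a heat or wave equation in any dimension $d\ge2$, and the switch selects one of two Robin boundary conditions. For a suitable known boundary gain, the record determines the manifold and its metric, or two unknown coefficients in a Euclidean domain (Theorem~\ref{th:geo}). The switching schedule does not depend on the plant, the sensor or the initial state.

The main step is the construction of \emph{universal} switching signals: one run under such a signal determines the outcome of every other run from the same initial state. Universal inputs are classical for finite-dimensional polynomial and analytic systems \cite{SontagPoly,Sussmann,SW}, where each new test lowers the dimension of the set of undetected states. In infinite dimensions that descent need not end, and the tests themselves may drive the state to ever higher spatial frequencies. For diffusion we prevent this by following each test with its mirror image. For waves we use nested trains of short pulses.

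A rigidity lemma then recovers boundary spectral data from the two closed-loop operators. It is related in spirit to Borg's two-spectra theorem \cite{Borg} and to Belishev's reconstruction of manifolds from unitary invariants \cite{Belishev}. The final passage from spectral data to coefficients relies on known theorems \cite{BK,AKKLT,SU,IUY}.

Unlike \cite{BT}, we need self-adjoint dynamics and, for exact identification, an infinite horizon. On compact uncertainty sets a finite record gives any prescribed accuracy, but we prove no quantitative stability estimate.

Section II sets up the problem and Section III states the main results. Section IV deals with least-squares estimation, and Section V gives examples. Proofs are collected in the Appendix.

\emph{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of a real Hilbert space $H$. For a second Hilbert space $V\subset H$ we put $[x]=(\|x\|_V\|x\|)^{1/2}$. For a binary word $w$, $\bar w$ is its reversal, and $0^L$ is a run of $L$ zeros. The letter $c$ denotes constants that may change from line to line.

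\section{Framework and objectives}

Let $V$ be densely and compactly embedded in $H$. A \emph{system} consists of these spaces, two bilinear forms $a_0,a_1$ on $V$, and a linear functional $C$ on $V$. It evolves by
\begin{equation}\label{eq:sys}
\frac{d^r}{dt^r}\langle x,\varphi\rangle+a_{\sigma(t)}(x,\varphi)=0\quad(\varphi\in V),\qquad y=Cx,
\end{equation}
where $r=1$ (diffusion) or $r=2$ (waves). The switching signal $\sigma:[0,\infty)\to\{0,1\}$ has finitely many jumps on bounded intervals. We assume \textbf{A1} throughout, and also \textbf{A2} when $r=2$.
\begin{enumerate}
\item[\bf A1.] The forms $a_0,a_1$ are symmetric, bounded and coercive on $V$, and $C$ is bounded on $V$.
\item[\bf A2.] With $b=a_1-a_0$, one has $|b(x,\varphi)|\le c[x][\varphi]$ and $|Cx|\le c[x]$.
\end{enumerate}
The form $a_i$ defines a positive self-adjoint operator $A_i$ with compact inverse, and $V$ is the domain of $A_i^{1/2}$. Hence (\ref{eq:sys}) has a unique solution for initial data $X=x(0)\in H$ if $r=1$, and $X=(x(0),\dot x(0))\in V\times H$ if $r=2$. Fix $h>0$. The \emph{record} is the sequence $y(h),y(2h),\dots$ if $r=1$, and the function $y(t)$, $t\ge0$, if $r=2$.

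By a \emph{plant} we mean the following instance. Let $(\M,g)$ be a smooth compact connected Riemannian manifold with nonempty smooth boundary, of dimension $d\ge2$. Let $\rho>0$ and $p\ge0$ be smooth on $\M$, and consider
\begin{equation}\label{eq:pde}
\rho\,\partial_t^r x=\Delta_gx-px\ \text{ in }\M,\qquad \partial_{\mathbf n}x=u\ \text{ on }\partial\M,
\end{equation}
with $\mathbf n$ the outward normal. The controller and the sensor are
\begin{equation}\label{eq:ctrl}
u=-k_\sigma\,q\,x|_{\partial\M},\qquad
y=\int_\M\eta x\,dV+\int_{\partial\M}\eta_\partial x\,dS .
\end{equation}
Here $k_0\ne k_1$ are positive numbers. The gain $q\ge0$ is a bounded Borel function, not a.e.\ zero, that vanishes outside an open set $\Gamma\subset\partial\M$. The weights $\eta,\eta_\partial$ are square integrable and not both zero. The feedback is a Robin condition, so it can be realized physically without measuring $x|_{\partial\M}$.

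Take $H=L^2(\M,\rho\,dV)$, $V=H^1(\M)$ and
\begin{align*}
a(x,\varphi)&=\int_\M\big(g(\nabla x,\nabla\varphi)+px\varphi\big)\,dV,\\
a_i(x,\varphi)&=a(x,\varphi)+k_i\int_\Gamma qx\varphi\,dS .
\end{align*}
Then \textbf{A1} and \textbf{A2} follow from Friedrichs' inequality and the trace inequality $\|x\|_{L^2(\partial\M)}\le c[x]$. The eigenfunctions of $a$ in $H$ are called \emph{Neumann eigenfunctions}.

The actuator is regarded as known. Two plants have the \emph{same actuator} if $\Gamma$ is an open subset of both boundaries, both metrics induce the same area element on $\Gamma$, $\rho=\rho'=1$ on $\Gamma$, and $q,k_0,k_1$ are common. Our objective is to choose $q$ and $\sigma$ so that the record identifies the plant.

A closed subspace $W\subset H$ \emph{reduces} $A_i$ if it is invariant under all eigenprojections of $A_i$. It is \emph{hidden} if it reduces both $A_0$ and $A_1$, and $C$ vanishes on $V\cap W$. Since eigenfunction expansions of elements of $V$ converge in $V$, the largest hidden subspace is
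\[
\Z=\{x\in H:\ C\,\Pi_m\cdots\Pi_1x=0\},
\]
where the condition is imposed for all $m\ge1$ and all eigenprojections $\Pi_j$ of $A_0$ or $A_1$. Initial data with components in $\Z$ give zero output under every switching signal.

\begin{definition}
For a given $r$, a switching signal is \emph{universal} if, for every system, a zero record implies that the components of $X$ lie in $\Z$. \qedp
\end{definition}

The \emph{parallel connection} of two systems has state space $H\oplus H'$, forms $a_i\oplus a_i'$ and output $Cx-C'x'$. It inherits \textbf{A1} and \textbf{A2}. Thus two initialized systems with the same record under a universal signal have the same output under every signal.

\section{Main results}

\subsection{Universal switching signals}

Let $w_j$ be the binary expansion of $j\ge1$, least significant digit first. Concatenate the blocks
\begin{equation}\label{eq:word}
0^{2^j}\,w_j\,\bar w_j\,0^{2^j},\qquad j=1,2,\dots,
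\end{equation}
and let $\sigma_1$ hold each letter of the resulting word for time $h$.

\begin{theorem}\label{th:heat}
For $r=1$ and every $h>0$, the signal $\sigma_1$ is universal for the class of all systems satisfying \textbf{A1}. \qedp
\end{theorem}

The closed loop is exponentially stable, with common Lyapunov function $\|x\|^2$. For waves the loop is conservative in each mode, and the switching can be made to perturb it arbitrarily little.

\begin{theorem}\label{th:wave}
For $r=2$ and every $\delta_0\in(0,1]$, there is a signal $\sigma_2$ that is universal for the class of all systems satisfying \textbf{A1} and \textbf{A2}. Its total time in mode $1$ is at most $\delta_0^2$. The energy $a_0(x,x)+\|\dot x\|^2$ stays between $e^{-c\delta_0}$ and $e^{c\delta_0}$ times its initial value, where $c$ depends only on the system. \qedp
\end{theorem}

The signal $\sigma_2$ has no positive dwell time, and its pulse times are obtained by a probabilistic existence argument.

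Call a system \emph{irreducible} if only $\{0\}$ and $H$ reduce both $A_0$ and $A_1$. An \emph{equivalence} between two systems is a unitary $U:H\to H'$ with $UV=V'$ and $a_i'(Ux,U\varphi)=a_i(x,\varphi)$ for $i=0,1$. The next statement is a form of Schur's lemma.

\begin{lemma}\label{le:schur}
Consider two irreducible systems with $C\ne0$ and $C'\ne0$, and initial data $X,X'$ that are not both zero. If their records under a universal signal coincide, then there are an equivalence $U$ and a real $\gamma\ne0$ such that
\begin{equation}\label{eq:equiv}
X'=\gamma\,UX,\qquad C=\gamma\,C'U .
\end{equation}
\qedp
\end{lemma}

The factor $\gamma$ is unavoidable when the sensor is unknown, since scaling the state up and the sensor down leaves $y$ unchanged.

\subsection{Identifiability of the medium}

A scalar record carries no spatial labels. These will be supplied by the gain.

\begin{definition}
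The gain $q$ \emph{separates} a Borel set $E\subset\Gamma$ of positive measure if $q>0$ on $E$ and every Borel subset of $E$ equals $q^{-1}(I)$, up to a null set, for some Borel $I\subset\mathbb R$. \qedp
\end{definition}

For $d=2$ one can take $q$ positive, continuous and strictly increasing along an arc $E$, and zero elsewhere. In general we have the following.

\begin{lemma}\label{le:gain}
\begin{enumerate}[(i)]
\item If $\Gamma$ is the whole boundary, the gains that separate a set of full measure are residual among the positive continuous functions, in the uniform topology.
\item Every nonempty open subset of $\Gamma$ contains the support of a $C^\infty$ gain that separates a set of positive measure. \qedp
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:rigid}
Let two plants have the same actuator, and let $q$ separate $E$. Then every equivalence $U$ between them satisfies, after a possible change of sign, $Ux=x$ a.e.\ on $E$ for all $x\in V$. Moreover, both plants are irreducible. \qedp
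\end{lemma}

We can now state the central result.

\begin{theorem}\label{th:geo}
Let $r\in\{1,2\}$, and let two plants (\ref{eq:pde})--(\ref{eq:ctrl}) have the same actuator, with $q$ separating $E$. Suppose that their initial data are not both zero and that their records under $\sigma_r$ coincide. Then they have the same Neumann eigenvalues, and orthonormal bases of Neumann eigenfunctions that agree a.e.\ on $E$.

Suppose in addition that one of the following holds:
\begin{enumerate}
\item[($\alpha$)] $\Gamma=\partial\M=\partial\M'$ and $E$ has full measure;
\item[($\beta$)] $\M=\M'$, with the same subset $\Gamma$, the boundary is connected, and $(g,\rho,p)=(g',\rho',p')$ near it.
\end{enumerate}
Then the following conclusions hold.
\begin{enumerate}[(a)]
\item If $\rho=\rho'=1$ and $p=p'=0$, there is an isometry $\Phi:(\M,g)\to(\M',g')$ that fixes the boundary pointwise. Relation (\ref{eq:equiv}) holds with $Ux=x\circ\Phi^{-1}$ and some $\gamma\ne0$.
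\item If $\M=\M'$ is the closure of a domain in $\mathbb R^d$ and both metrics are Euclidean, then $\rho=\rho'$ and $p=p'$. Moreover $X'=\gamma X$ and $C=\gamma C'$ for some $\gamma\ne0$. In particular, $X=X'$ if the sensors coincide. \qedp
\end{enumerate}
\end{theorem}

By Lemma~\ref{le:gain}, case ($\alpha$) is available with a generic continuous gain. Case ($\beta$) is available with a smooth gain on an arbitrarily small patch. In both cases one gain serves all plants.

\begin{remark}
Positivity of $k_0$ is used only for coercivity. For $r=1$ one may take $k_0=0$, so that mode $0$ is an insulated boundary. Indeed, $e^{-t}x$ solves (\ref{eq:pde}) with $p+\rho$ in place of $p$. This restores \textbf{A1} and only shifts the Neumann eigenvalues. \qedp
\end{remark}

\section{Multi-model least-squares estimation}

We now consider a finite, noisy record, and an estimator of the kind studied in \cite{BT}. Fix the domain, the actuator and the sensor in the setting of Theorem~\ref{th:geo}(b), and apply $\sigma_r$. Let $\Theta$ be a set of triples $\theta=(\rho,p,X)$ with $X\ne0$, any two of which satisfy ($\alpha$) or ($\beta$). Measure $\rho$ and $p$ in the uniform norm. Measure $X$ in $H^1$ if $r=1$, and in $H^1\times L^2$ if $r=2$. Write $|\theta-\theta'|$ for the resulting distance and $y_\theta$ for the output.

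Given the measurement $y_\theta+v$ on $[0,T]$ and a finite set $\Theta_L\subset\Theta$, let
\[
\hat\theta\in\arg\min_{\theta'\in\Theta_L}\|y_\theta+v-y_{\theta'}\|_{L^2(0,T)} .
\]

\begin{theorem}\label{th:ls}
Let $\Theta$ be compact. For every $\varepsilon>0$ there are $T<\infty$ and $\delta>0$ with the following property. If $\Theta_L$ is $\delta$-dense in $\Theta$ and $\|v\|_{L^2(0,T)}\le\delta$, then $|\hat\theta-\theta|<\varepsilon$ for every true value $\theta\in\Theta$. \qedp
\end{theorem}

\section{Examples}

\subsection{An acoustic cavity}
Let $r=2$, $p=0$ and $X=(f,0)$ in a Euclidean domain with connected boundary. Let the sound speed $\rho^{-1/2}$ be smooth, equal to $1$ near the wall, and otherwise arbitrary. Use one known microphone, modeled as an average over a small region, and a wall patch as in Lemma~\ref{le:gain}(ii). By Theorem~\ref{th:geo}(b), the microphone signal determines both the sound speed and the initial pressure, for every nonzero $f\in H^1$.

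\subsection{The switch is needed}
Keep $\sigma\equiv i$, and let $A_i\varphi=\lambda\varphi$ with $\varphi\ne0$. Take a smooth $\chi\ge0$ supported in the interior of $\M$, and replace $(\rho,p)$ by $(\rho+\chi,p+\lambda\chi)$. Then $\varphi$ remains an eigenfunction with eigenvalue $\lambda$. All these plants share the trajectory $e^{-\lambda t}\varphi$ if $r=1$, and $\cos(\sqrt\lambda\,t)\varphi$ if $r=2$. Not even the full state tells them apart.

\subsection{A uniform gain is not enough}
Let $\M=[0,1]\times\mathbb T^2$, $\rho=1$, $p=0$, $q\equiv1$, and
\[
g=ds^2+e^{f(s)}d\vartheta_1^2+e^{-f(s)}d\vartheta_2^2,\qquad f\in C_c^\infty(0,1).
\]
The volume element does not depend on $f$, and $\Delta_g=\partial_s^2$ on functions of $s$ alone. For initial data of this form, the output is therefore independent of $f$ under every switching signal. Yet $\mathrm{Ric}(\partial_s,\partial_s)=-(f')^2/2$, so $g$ is flat only for $f=0$. Some condition on $q$ is thus necessary.

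\section{Conclusions}

For the heat and wave equations considered here, the number of controller modes needed for identifiability is two, although the uncertainty is infinite-dimensional. With a separating gain and an infinite horizon, one scalar sensor suffices, from every nonzero initial state and without an external input. We leave open whether finitely many switches can suffice, whether waves admit a universal signal with a dwell time, and whether self-adjointness can be dropped. Bounds on $T$ and $\delta$ in Theorem~\ref{th:ls} would be needed for practical use.

\section*{Appendix}

Fix $\kappa\ge1$ with $\kappa^{-1}a_0\le a_1\le\kappa a_0$ as quadratic forms. Each eigenprojection of $A_i$ is a norm limit of polynomials in $e^{-hA_i}$, and also of polynomials in $A_i^{-1}$. Hence the following are equivalent for a closed subspace $W$:
\begin{itemize}
\item $W$ reduces $A_i$;
\item $W$ is invariant under $e^{-hA_i}$;
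\item $V=(V\cap W)\oplus(V\cap W^\perp)$, and the two summands are $a_i$-orthogonal.
\end{itemize}

The components of a trajectory in $\Z$ and $\Z^\perp$ are again trajectories, and the first has zero output. The restriction of the system to $\Z^\perp$ satisfies the same assumptions and has no nonzero hidden subspace. To prove universality, we may therefore \emph{assume that $\Z=\{0\}$ and show that a zero record forces $X=0$}.

\medskip
{\em Proof of Theorem~\ref{th:heat}:}
Suppose that the record is zero and $x(0)\ne0$. Put $T_i=e^{-hA_i}$, and let $T_w$ be the transition operator along a word $w$. These operators are injective contractions, $T_{\bar w}=T_w^*$, and $CT_w$ is bounded on $H$ when $w$ is nonempty.

\emph{Step 1: mirrored blocks keep the frequency bounded.}
For $0\ne x\in V$ let $N_i(x)=a_i(x,x)/\|x\|^2$. We use the classical log-convexity property (see, e.g., \cite{BaTa}): $\log\|e^{-tA_i}x\|$ is convex in $t$, with derivative $-N_i(e^{-tA_i}x)$. It gives
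\begin{equation}\label{eq:lc}
tN_i(e^{-tA_i}x)\le\log\frac{\|x\|}{\|e^{-tA_i}x\|}\le tN_i(x).
\end{equation}
So one letter multiplies $\max(N_0,N_1)$ by at most $\kappa$, and this maximum is initially at most $\kappa N_0(x)$. For a word $w$ of length $m$ we obtain
\begin{equation}\label{eq:low}
\|T_wx\|\ge e^{-hm\kappa^mN_0(x)}\|x\| .
\end{equation}

Consider block $j\ge2$ of (\ref{eq:word}). Write $w=w_j$, $L=2^j$, and $m\le1+\log_2j$ for the length of $w$. Let $x\in V$ be the state at the start of the block, let $\Lambda_j=N_0(x)$, and put
\[
x^1=T_0^Lx,\qquad x^2=T_w^*T_wx^1,\qquad x^3=T_0^Lx^2 .
\]
Since $N_0(x^1)\le\Lambda_j$, the symmetry of the block and (\ref{eq:low}) give
\[
\|x^3\|\,\|x\|\ge\langle x^3,x\rangle=\|T_wx^1\|^2\ge e^{-2hm\kappa^m\Lambda_j}\|x^1\|^2 .
\]
Using $\|x^2\|\le\|x^1\|$ and both halves of (\ref{eq:lc}), we find
\begin{align*}
hL\,\Lambda_{j+1}\le\log\frac{\|x^2\|}{\|x^3\|}
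&\le2hm\kappa^m\Lambda_j+\log\frac{\|x\|}{\|x^1\|}\\
&\le h(2m\kappa^m+L)\Lambda_j .
\end{align*}
Thus $\Lambda_{j+1}\le(1+2^{1-j}m\kappa^m)\Lambda_j$. Since $m\kappa^m$ is bounded by a polynomial in $j$, we have $\Lambda:=\sup_{j\ge2}\Lambda_j<\infty$.

Let $F$ be the finite-dimensional span of the eigenvectors of $A_0$ with eigenvalue at most $\Lambda+1$. In block $j$ we have $\|x^1\|\ge e^{-hL\Lambda}\|x\|$, whereas the component of $x^1$ orthogonal to $F$ has norm at most $e^{-hL(\Lambda+1)}\|x\|$. Hence the unit vectors $f_j=x^1/\|x^1\|$ satisfy $\mathrm{dist}(f_j,F)\to0$.

\emph{Step 2: one word detects all of $F$.}
This is the dimension argument of the finite-dimensional theory \cite{SontagPoly}. For a word $w$, let $F_w$ be the subspace of those $f\in F$ with $CT_{w'}f=0$ for all nonempty prefixes $w'$ of $w$. Choose $w$ so that $\dim F_w$ is minimal. Then $F_{ww'}=F_w$ for every $w'$, so $T_wF_w$ is contained in
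\[
W=\{x\in H:\ CT_{w'}x=0\text{ for all nonempty words }w'\}.
\]
The closed subspace $W$ is invariant under $T_0$ and $T_1$, so it reduces $A_0$ and $A_1$. The functional $C$ vanishes on the eigenvectors of $A_0$ that lie in $W$, and therefore on $V\cap W$. So $W$ is hidden, and $W=\{0\}$. Since $T_w$ is injective, $F_w=\{0\}$.

\emph{Step 3: conclusion.}
The word $w$ is a prefix of $w_j$ for infinitely many $j$. Along a subsequence of these, $f_j$ converges to a unit vector $f\in F$. The record is zero, so $CT_{w'}f_j=0$ for every nonempty prefix $w'$ of $w$. In the limit $f\in F_w$, a contradiction. \qedp

\medskip
{\em Proof of Theorem~\ref{th:wave}:}
Let $\Omega=A_0^{1/2}$ and $\xi=\Omega x+\mathrm i\dot x$, so that $\|\xi\|^2$ is the energy. Linear maps are extended to complex vectors by linearity. If $\varphi$ is real and $\Omega\varphi=\omega\varphi$, then
\begin{equation}\label{eq:mode}
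\frac d{dt}\langle\xi,\varphi\rangle=-\mathrm i\omega\langle\xi,\varphi\rangle-\mathrm i\sigma\,b(x,\varphi).
\end{equation}
A \emph{pulse} is a maximal interval on which $\sigma=1$. The \emph{size} of a signal is the sum of the square roots of its pulse widths.

\emph{Step 1: signals of small size.}
Let $t,t'$ lie in one pulse of width $\varepsilon$. There $a_1(x,x)+\|\dot x\|^2$ is constant, so $\|x\|_V+\|\dot x\|\le c\|\xi(t')\|$ throughout the pulse. Hence
\begin{equation}\label{eq:hold}
[x(t)-x(t')]\le c\sqrt\varepsilon\,\|\xi(t')\| .
\end{equation}
The same conservation law gives
\[
\|\xi(t)\|^2-\|\xi(t')\|^2=-b\big(x(t)-x(t'),\,x(t)+x(t')\big).
\]
By \textbf{A2}, $\|\xi(t)\|^2\le(1+c\sqrt\varepsilon)\|\xi(t')\|^2$, whichever of $t,t'$ comes first. Between pulses $\|\xi\|$ is constant. So if $\sigma$ has size $s\le1$ on $[0,t]$, then
\begin{equation}\label{eq:en}
e^{-cs}\|\xi(0)\|\le\|\xi(t)\|\le e^{cs}\|\xi(0)\| .
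\end{equation}
The time spent in mode $1$ is at most $s^2$, and $|b(x,\Omega^{-1}f)|\le c\|\xi\|\,\|f\|$ for $f\in H$. Duhamel's formula for (\ref{eq:mode}) therefore gives
\begin{equation}\label{eq:duh}
\big\|\Omega^{-1}\big(\xi(t)-e^{-\mathrm it\Omega}\xi(0)\big)\big\|\le cs^2\|\xi(0)\| .
\end{equation}

\emph{Step 2: a total family of eigenvectors.}
Let $P_\omega$ be the eigenprojections of $\Omega$. For a real linear functional $\ell$ on $V$ with $|\ell(x)|\le c[x]$, let $\ell_\omega\in P_\omega H$ be defined by $\langle x,\ell_\omega\rangle=\ell(P_\omega x)$. With $\omega$ ranging over all eigenvalues, set
\[
\mathcal S_0=\{C_\omega\},\qquad
\mathcal S_{j+1}=\{\ell_\omega:\ \ell=b(\cdot,\varphi),\ \varphi\in\mathcal S_j\}.
\]
We claim that $\mathcal S=\bigcup_j\mathcal S_j$ spans a dense subspace of $H$.

Let $W=\mathcal S^\perp$. Each element of $\mathcal S$ lies in an eigenspace of $A_0$. Hence $W$ reduces $A_0$, and the span of $\mathcal S$ is dense in $V\cap W^\perp$ for the norm of $V$. For $x\in V\cap W$ and each functional $\ell$ used above, $\ell(x)=\sum_\omega\langle x,\ell_\omega\rangle=0$. Thus $Cx=0$, and $b(x,\varphi)=0$ for all $\varphi\in V\cap W^\perp$. It follows that $W$ also reduces $A_1$ and is hidden. So $W=\{0\}$.

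\emph{Step 3: averaging.}
Let $0<\delta\le1$, and let $\sigma$ have size at most $\delta$ on $[0,T]$. Let $\mu$ be a probability measure on $[0,T]$ whose transform $\hat\mu(\nu)=\int e^{\mathrm i\nu t}d\mu(t)$ satisfies
\begin{equation}\label{eq:mu}
|\hat\mu(\nu)|\le\delta\qquad\text{for }\delta\le|\nu|\le2\delta^{-2}.
\end{equation}
We claim that, for $\ell,\omega$ as in Step 2 and all $t\in[0,T]$,
\begin{equation}\label{eq:avg}
|\langle\xi(t),\ell_\omega\rangle|\le c\Big(\delta\|\xi(0)\|+\int|\ell(x)|\,d\mu\Big),
\end{equation}
where $c$ depends only on the system, $\ell$ and $\omega$. (Isolating one frequency by averaging is familiar from bilinear quantum control \cite{Chambrion}.)

By (\ref{eq:duh}) it suffices to treat $t=0$. Normalize $\xi_0=\xi(0)$ to have norm $1$. We may assume that $\omega\le\delta^{-2}$, and that $\delta$ is smaller than both $\omega$ and the distance from $\omega$ to the other eigenvalues. For the remaining $\delta$, which are bounded away from zero, (\ref{eq:avg}) is trivial.

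Let $x^0(t)=\Omega^{-1}\mathrm{Re}(e^{-\mathrm it\Omega}\xi_0)$ be the motion without pulses. By (\ref{eq:en}) and (\ref{eq:duh}), $[x(t)-x^0(t)]\le c\delta$, so $|\ell(x(t))-\ell(x^0(t))|\le c\delta$. Moreover,
\[
\int e^{\mathrm i\omega t}x^0(t)\,d\mu=\tfrac12\Omega^{-1}\big(\hat\mu(\omega-\Omega)\xi_0+\hat\mu(\omega+\Omega)\overline{\xi_0}\big).
\]
The right side is $(2\omega)^{-1}P_\omega\xi_0$ plus two remainders. The first collects the other terms with eigenvalues at most $\delta^{-2}$, and has $V$-norm at most $c\delta$ by (\ref{eq:mu}). The second collects the larger eigenvalues, and has $V$-norm at most $c$ and $H$-norm at most $\delta^2$. On each remainder $|\ell|\le c\delta$. Applying $\ell$ to the identity proves (\ref{eq:avg}).

\emph{Step 4: nested blocks.}
For $j\ge0$ and $0<\delta\le1$ we construct a signal $B_j(\delta)$ on a bounded interval, with finitely many pulses and independent of the system, such that:
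\begin{enumerate}[(P1)]
\item it begins and ends in mode $0$, has size at most $\delta$, and has length between $1$ and $c_j\delta^{-p_j}$, where $c_j,p_j$ depend only on $j$;
\item for every system and every $\varphi\in\mathcal S_j$ there is $c$, independent of $\delta$, such that each trajectory with zero output on the block satisfies $|\langle\xi(t),\varphi\rangle|\le c\delta\|\xi(0)\|$ throughout the block.
\end{enumerate}
Here time is counted from the start of the block.

Let $B_0(\delta)$ stay in mode $0$ for time $2\delta^{-2}$. The uniform measure on this interval satisfies (\ref{eq:mu}), and (\ref{eq:avg}) with $\ell=C$ gives (P2).

Suppose that $B_j$ has been constructed. For an integer $N\ge\delta^{-3}$ put $\varepsilon=(\delta/(3N))^2$. Let $G$ be one plus twice the length of $B_j(\varepsilon^{3/2})$, and let $R=8N^2G$. Since $\delta^{-1}\le N^{1/3}$, (P1) bounds $R$ by a polynomial in $N$ that depends only on $j$.

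Draw $\tau_1,\dots,\tau_N$ independently and uniformly from $[G,G+R]$, and let $\mu$ be their empirical measure. Two of them lie within distance $G$ with probability at most $N^2G/R=1/8$. For $\nu\ge\delta$ we have $|\mathbb E\hat\mu(\nu)|\le2/(\delta R)\le\delta/4$. Hoeffding's inequality, applied to the real and imaginary parts, gives
\[
\mathbb P\big(|\hat\mu(\nu)-\mathbb E\hat\mu(\nu)|>\delta/2\big)\le4e^{-N\delta^2/16}.
\]
The function $\hat\mu$ is $2R$-Lipschitz, and $|\hat\mu|$ is even. So (\ref{eq:mu}) holds if no such deviation occurs on a grid of mesh $\delta/(8R)$ in $[\delta,2\delta^{-2}]$. This grid has at most $17R\delta^{-3}\le17RN$ points. The total probability of failure is at most
\[
\tfrac18+68\,RN\,e^{-N^{1/3}/16}.
\]
This is less than $1$ for all $N\ge N_j$, where the integer $N_j$ depends only on $j$.

Take $N=\max\{N_j,\lceil\delta^{-3}\rceil\}$, and fix $G$-separated times $\tau_l$ for which (\ref{eq:mu}) holds. Define $B_{j+1}(\delta)$ on $[0,2G+R]$ as follows. Put a pulse on each $[\tau_l,\tau_l+\varepsilon)$, put a copy of $B_j(\varepsilon^{3/2})$ immediately before it and another immediately after it, and use mode $0$ elsewhere. These pieces do not overlap. The size is at most $N(\sqrt\varepsilon+2\varepsilon^{3/2})\le\delta$, so (P1) holds.

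To check (P2), take $\varphi\in\mathcal S_j$ and a trajectory with zero output and $\|\xi(0)\|=1$. By (P2) for the two adjacent copies, and by (\ref{eq:en}), we have $|\langle\xi,\varphi\rangle|\le c\varepsilon^{3/2}$ at both $\tau_l$ and $\tau_l+\varepsilon$. Integrating (\ref{eq:mode}) across the pulse gives
\[
\Big|\int_0^\varepsilon e^{\mathrm i\omega t}\,b\big(x(\tau_l+t),\varphi\big)\,dt\Big|\le c\varepsilon^{3/2},
\]
where $\Omega\varphi=\omega\varphi$. By (\ref{eq:hold}), the integrand differs from $b(x(\tau_l),\varphi)$ by at most $c\sqrt\varepsilon$. Hence $|b(x(\tau_l),\varphi)|\le c\sqrt\varepsilon\le c\delta$ for all $l$. Now (\ref{eq:avg}), with $\ell=b(\cdot,\varphi)$ and any eigenvalue, gives (P2) for $\mathcal S_{j+1}$.

\emph{Step 5: conclusion.}
Let $j_1,j_2,\dots$ take every nonnegative integer value infinitely often. Let $\sigma_2$ be the concatenation of the blocks $B_{j_n}(\delta_n)$, $n\ge1$, with
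\[
\delta_n=\min\{\delta_{n-1}/2,\ e^{-n(m_n+1)}\},
\]
where $m_n$ is the number of pulses before the starting time $t_n$ of block $n$. The total size is at most $\delta_0$. This gives the bound on the time in mode $1$, and (\ref{eq:en}), which does not use $\Z=\{0\}$, gives the energy bound.

Suppose that the output is zero. The size after $t_n$ is at most $2\delta_n$. By (\ref{eq:en}) and (\ref{eq:duh}), $\zeta(t)=\Omega^{-1}e^{\mathrm it\Omega}\xi(t)$ converges to some $\zeta_\infty$, and
\[
\|\zeta(t_n)-\zeta_\infty\|\le c\delta_n^2\|\xi(0)\| .
\]
For $\varphi\in\mathcal S_j$, (P2) along the indices with $j_n=j$ gives $\langle\zeta_\infty,\varphi\rangle=0$. By Step 2, $\zeta_\infty=0$.

On the other hand, $Q_i=\|x\|^2+\langle A_i^{-1}\dot x,\dot x\rangle$ is conserved in mode $i$, and $Q_0=\|\zeta\|^2$. From $\langle A_i^{-1}f,f\rangle=\sup_{\varphi\ne0}\langle f,\varphi\rangle^2/a_i(\varphi,\varphi)$ we get $\kappa^{-1}Q_0\le Q_1\le\kappa Q_0$. So each pulse decreases $\|\zeta\|$ by at most a factor $\kappa$. Therefore
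\[
\|\zeta(0)\|\le\kappa^{m_n}\|\zeta(t_n)\|\le c\,\kappa^{m_n}\delta_n^2\|\xi(0)\|\to0,
\]
and $X=0$. \qedp

\medskip
{\em Proof of Lemma~\ref{le:schur}:}
Let $\Pi$ be the orthogonal projection onto the largest hidden subspace $\Z$ of the parallel connection. By universality $\Z$ contains the components of $(X,X')$, so $\Pi\ne0$. Also $\Pi$ commutes with $e^{-tA_i}\oplus e^{-tA_i'}$ for $i=0,1$.

The diagonal blocks of $\Pi$ are self-adjoint, and their spectral subspaces reduce both modes of the respective system. By irreducibility,
\[
\Pi=\begin{bmatrix}\alpha I&S^*\\ S&\beta I\end{bmatrix},\qquad\alpha,\beta\in[0,1].
\]
From $\Pi^2=\Pi$ we get $S^*S=\alpha(1-\alpha)I$, $SS^*=\beta(1-\beta)I$ and $(\alpha+\beta-1)S=0$. If $\alpha=1$, then $H\oplus\{0\}\subset\Z$ and $C=0$. So $\alpha<1$, and likewise $\beta<1$. Then $S=0$ would force $\Pi=0$.

Hence $0<\alpha<1$, $\beta=1-\alpha$, and $U=S/\sqrt{\alpha\beta}$ is unitary. It intertwines $A_i$ and $A_i'$, so it is an equivalence. The range of $\Pi$ is the graph of $\gamma U$, with $\gamma=\sqrt{\beta/\alpha}$. This graph contains the initial data, and $Cx-C'x'$ vanishes on its intersection with $V\oplus V'$. That is (\ref{eq:equiv}). \qedp

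\medskip
{\em Proof of Lemma~\ref{le:gain}:}
Remove from $\Gamma$ the boundaries of a countable base of coordinate balls. What remains has full measure, and its compact subsets are totally disconnected.

(i) Choose an increasing sequence of such compact sets $E_m$ whose union $E$ has full measure. For integers $m,l\ge1$, consider the positive continuous $q$ with $q(z)\ne q(z')$ whenever $z,z'\in E_m$ are at distance at least $1/l$. They form an open set, by compactness. This set is also dense. Indeed, partition $E_m$ into finitely many small relatively clopen pieces, perturb $q$ to take distinct constant values on them, and extend the perturbation by Tietze's theorem.

A function in all these sets is injective on $E$. For Borel $F\subset E$, the set $q(F)=\bigcup_mq(F\cap E_m)$ is Borel, because $q$ is a homeomorphism of each $E_m$ onto its image. The set $q^{-1}(q(F))$ differs from $F$ only outside $E$, hence by a null set.

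(ii) Let $\Gamma_0$ be nonempty and open, with compact closure in the given set. Let $E\subset\Gamma_0$ be compact, totally disconnected and of positive measure. Choose $\chi_m\in C_c^\infty(\Gamma_0)$ with values in $[0,1]$, such that $\chi_1=1$ on $E$, each $\chi_m$ takes only the values $0,1$ on $E$, and together they distinguish the points of $E$. Put $q_*=\sum_m\varepsilon_m\chi_m$, where $0<\varepsilon_{m+1}\le\varepsilon_m/3$ and the $\varepsilon_m$ decrease fast enough for convergence in $C^\infty$.

Then $q_*$ is positive and injective on $E$. The compact set $I=q_*(E)$ is null, since for each $m$ it is covered by $2^m$ intervals of length $\varepsilon_m/2$. Take a smooth $\psi\ge0$ that is positive exactly on $\Gamma_0\setminus E$. For each $z\in\Gamma_0\setminus E$, the set of $t$ with $q_*(z)+t\psi(z)\in I$ is null. By Fubini's theorem there is $t>0$ such that $q=q_*+t\psi$ has $q^{-1}(I)\setminus E$ null. This $q$ separates $E$. \qedp

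\medskip
{\em Proof of Lemma~\ref{le:rigid}:}
We first recall a known form of unique continuation.

\emph{(UC) Let $O\subset\M$ be connected and relatively open, with $E\subset O$. Let $w$ be smooth on $O$ and solve $\Delta_gw=fw$, with $f$ smooth. If $\partial_{\mathbf n}w=0$ on $O\cap\partial\M$ and $w=0$ a.e.\ on $E$, then $w=0$.}

Indeed, the smooth function $w|_{\partial\M}$ vanishes to infinite order at a density point of $E$. Use boundary normal coordinates $(z',z_d)$, with $z_d$ the distance to the boundary. The equation and the Neumann condition express every normal derivative of $w$ on the boundary through tangential derivatives of $w|_{\partial\M}$. So $w$ vanishes to infinite order at that point. Its even extension in $z_d$ satisfies
\[
|g^{jk}(z',|z_d|)\,\partial_j\partial_kw|\le c(|w|+|\nabla w|),
\]
an elliptic inequality with Lipschitz principal coefficients. By \cite{AKS}, a solution of such an inequality on a connected open set is zero if it vanishes to infinite order at a point. Applying this near the point, and then in the interior of $O$, proves (UC).

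\emph{Step 1: the forms determine multiplication by $q$.}
Let $Y=L^2(\Gamma,q\,dS)$, and let $B:V\to Y$ be the trace map, which has dense range. For $f\in Y$ and $s\ge1$, define $x=R_sf\in V$ by
\begin{equation}\label{eq:res}
s^2\langle x,\varphi\rangle+a(x,\varphi)=\int_\Gamma qf\varphi\,dS\qquad(\varphi\in V).
\end{equation}
We claim that $sBR_sf\to qf$ weakly in $Y$ as $s\to\infty$.

Let $Q=s^2\|x\|^2+a(x,x)$. The trace inequality gives $\|x\|_{L^2(\partial\M)}^2\le cQ/s$, and (\ref{eq:res}) gives $Q\le c\|x\|_{L^2(\partial\M)}$. Thus $Q\le c/s$, and
\[
\|x\|_{L^2(\partial\M)}\le c/s,\qquad\|x\|\le cs^{-3/2}.
\]
For $\psi\in C_c^\infty(\Gamma)$ take $\varphi=\psi(z')\chi(z_d)e^{-sz_d}$, where $\chi$ is a cutoff equal to $1$ near $0$. Then $\partial_{\mathbf n}\varphi=s\psi$. Since $\rho=1$ on $\Gamma$,
\[
|s^2\rho\varphi-\Delta_g\varphi+p\varphi|\le c(s^2z_d+s)e^{-sz_d},
\]
and the right side has $L^2$ norm $O(s^{1/2})$. Green's formula turns (\ref{eq:res}) into
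\[
s\int_\Gamma x\psi\,dS=\int_\Gamma qf\psi\,dS+O(1/s).
\]
Since $sx|_\Gamma$ is bounded in $L^2(\Gamma,dS)$, it converges weakly to $qf$ in that space, and hence in $Y$.

\emph{Step 2: equivalences preserve traces on $E$.}
Because $k_0\ne k_1$, an equivalence $U$ preserves both $a$ and the form $\langle B\cdot,B\cdot\rangle_Y$. So $JBx=B'Ux$ defines a unitary $J$ on $Y$. By (\ref{eq:res}), $UR_s=R_s'J$, and thus $JBR_s=B'R_s'J$.

By Step 1, $J$ commutes with multiplication by $q$. By the spectral theorem it commutes with every bounded Borel function of $q$. Since $q$ separates $E$, it commutes with the indicator of every Borel $F\subset E$. Hence $\int_Fq\,(Ux)(U\varphi)\,dS=\int_Fq\,x\varphi\,dS$ for all such $F$, that is,
\begin{equation}\label{eq:prod}
(Ux)(U\varphi)=x\varphi\quad\text{a.e.\ on }E\qquad(x,\varphi\in V).
\end{equation}

The lowest Neumann eigenvalue is simple. Its normalized eigenfunction $\varphi_1$ can be taken strictly positive on all of $\M$, by the maximum principle and Hopf's lemma. The same holds for $\varphi_1'$. Choose the sign of $U$ so that $U\varphi_1=\varphi_1'$. Taking $x=\varphi=\varphi_1$ in (\ref{eq:prod}) gives $\varphi_1'=\varphi_1$ a.e.\ on $E$. Taking $\varphi=\varphi_1$ and any $x$ then gives $Ux=x$ a.e.\ on $E$.

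\emph{Step 3: irreducibility.}
Let $W$ reduce $A_0$ and $A_1$, and let $P$ be the orthogonal projection onto $W$. Then $2P-I$ is an equivalence of the plant with itself. By Step 2, one of the operators $U=\pm(2P-I)$ preserves traces on $E$. For a Neumann eigenfunction $\varphi$, the function $U\varphi-\varphi$ lies in the same eigenspace and vanishes a.e.\ on $E$. By (UC) it is zero. So $U=I$, and $W$ is $\{0\}$ or $H$. \qedp

\medskip
{\em Proof of Theorem~\ref{th:geo}:}
Theorems~\ref{th:heat} and \ref{th:wave} and Lemmas~\ref{le:schur} and \ref{le:rigid} give an equivalence $U$ that satisfies (\ref{eq:equiv}) and preserves traces on $E$. (If the sign of $U$ is changed, change that of $\gamma$ too.) Since $U$ preserves $a$, it maps an orthonormal Neumann eigenbasis $(\varphi_m)$ to one with the same eigenvalues $\lambda_m$. This proves the first assertion.

Under ($\alpha$), $U\varphi_m=\varphi_m$ on the whole boundary by continuity. Under ($\beta$) the same follows from (UC), applied to $U\varphi_m-\varphi_m$ in a connected collar of the boundary.

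(a) We use the theorem of Belishev and Kurylev \cite{BK}; see also \cite{AKKLT}. It concerns two smooth compact connected Riemannian manifolds with a common boundary. If their Neumann Laplacians have the same eigenvalues, and orthonormal eigenbases with the same boundary values, then there is an isometry $\Phi$ between them that fixes the boundary pointwise.

For this $\Phi$, the function $U\varphi_m-\varphi_m\circ\Phi^{-1}$ lies in a Neumann eigenspace and has zero boundary values. By (UC) it vanishes, so $Ux=x\circ\Phi^{-1}$.

(b) For $s>0$, the solution of $(-\Delta+p+s\rho)x=0$ with $\partial_{\mathbf n}x=f$ is
\[
x=\sum_m\frac{\varphi_m}{\lambda_m+s}\int_{\partial\M}f\varphi_m\,dS,
\]
with convergence in $V$. So the potentials $p+s\rho$ and $p'+s\rho'$ have the same Cauchy data on $\partial\M$. A smooth potential on a smooth bounded domain is determined by the set of Cauchy data of its Schr\"odinger equation; see \cite{SU} for $d\ge3$ and \cite{IUY} for $d=2$. Two values of $s$ give $\rho=\rho'$ and $p=p'$. As in (a), (UC) gives $U=I$, and (\ref{eq:equiv}) yields the remaining claims. \qedp

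\medskip
{\em Proof of Theorem~\ref{th:ls}:}
We first check that $\theta\mapsto y_\theta\in C([0,T])$ is continuous for each $T$. Let $\theta_m\to\theta$ in $\Theta$. There are finitely many switches in $[0,T]$. So the energy identities bound the trajectories $x_m$ in $L^\infty(0,T;H^1)$, and their derivatives in $L^2(0,T;L^2)$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges in $C([0,T];L^2)$. The limit is a weak solution for $\theta$, and this solution is unique. So the whole sequence converges, and $|Cx|\le c[x]$ gives uniform convergence of the outputs.

The pairs $(\theta,\theta')$ with $|\theta-\theta'|\ge\varepsilon$ form a compact set, which we may assume nonempty. By Theorem~\ref{th:geo}(b) it is covered by the open sets $\{\|y_\theta-y_{\theta'}\|_{L^2(0,T)}>0\}$, which increase with $T$. Hence for some $T$ this norm is at least some $\mu>0$ on the whole compact set.

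By uniform continuity, choose $\delta\le\mu/4$ such that $|\theta-\theta'|\le\delta$ implies $\|y_\theta-y_{\theta'}\|_{L^2(0,T)}\le\mu/4$. The minimal residual is then at most $\mu/4+\delta$. So $\|y_\theta-y_{\hat\theta}\|_{L^2(0,T)}\le\mu/4+2\delta<\mu$, which forces $|\hat\theta-\theta|<\varepsilon$. \qedp

\begin{thebibliography}{99}

\bibitem{BT} G. Battistelli and P. Tesi, ``Switching control for parameter identifiability of uncertain systems,'' arXiv preprint, Apr. 2015.

\bibitem{BBT} M. Baglietto, G. Battistelli, and P. Tesi, ``Discerning controllers for switching linear systems: Existence and genericity,'' \emph{Automatica}, vol. 50, 2014.

\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, 2002.

\bibitem{KLLY} Y. Kian, Z. Li, Y. Liu, and M. Yamamoto, ``The uniqueness of inverse problems for a fractional equation with a single measurement,'' \emph{Math. Ann.}, vol. 380, 2021.

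\bibitem{Lopez} D. L\'opez-Montero, ``Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications,'' arXiv:2609.25431.

\bibitem{Random} ``Inverse problems with a single random measurement,'' arXiv:2612.13517.

\bibitem{SM} T. Suzuki and R. Murayama, ``A uniqueness theorem in an identification problem for coefficients of parabolic equations,'' \emph{Proc. Japan Acad. Ser. A}, vol. 56, 1980.

\bibitem{LU} H. Liu and G. Uhlmann, ``Determining both sound speed and internal source in thermo- and photo-acoustic tomography,'' \emph{Inverse Problems}, vol. 31, 2015.

\bibitem{Feiz} A. Feizmohammadi, ``Reconstruction of 1-D evolution equations and their initial data from one passive measurement,'' arXiv preprint, 2024.

\bibitem{Passive1} ``Recovering evolution equations from a single finite-time passive boundary observation,'' arXiv:2612.41718.

\bibitem{Passive2} ``Recovery of the initial state and coefficients from a single passive heat trace,'' arXiv:2612.40573.

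\bibitem{SontagPoly} E. D. Sontag, ``On the observability of polynomial systems, I: Finite-time problems,'' \emph{SIAM J. Control Optim.}, vol. 17, 1979.

\bibitem{Sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.

\bibitem{SW} E. D. Sontag and Y. Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{Borg} G. Borg, ``Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe,'' \emph{Acta Math.}, vol. 78, 1946.

\bibitem{Belishev} M. I. Belishev, ``A unitary invariant of a semi-bounded operator in reconstruction of manifolds,'' \emph{J. Operator Theory}, vol. 69, 2013.

\bibitem{BK} M. I. Belishev and Y. V. Kurylev, ``To the reconstruction of a Riemannian manifold via its spectral data (BC-method),'' \emph{Comm. Partial Differential Equations}, vol. 17, 1992.

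\bibitem{AKKLT} M. Anderson, A. Katsuda, Y. Kurylev, M. Lassas, and M. Taylor, ``Boundary regularity for the Ricci equation, geometric convergence, and Gel'fand's inverse boundary problem,'' \emph{Invent. Math.}, vol. 158, 2004.

\bibitem{SU} J. Sylvester and G. Uhlmann, ``A global uniqueness theorem for an inverse boundary value problem,'' \emph{Ann. of Math.}, vol. 125, 1987.

\bibitem{IUY} O. Y. Imanuvilov, G. Uhlmann, and M. Yamamoto, ``The Calder\'on problem with partial data in two dimensions,'' \emph{J. Amer. Math. Soc.}, vol. 23, 2010.

\bibitem{BaTa} C. Bardos and L. Tartar, ``Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines,'' \emph{Arch. Rational Mech. Anal.}, vol. 50, 1973.

\bibitem{Chambrion} T. Chambrion, ``Periodic excitations of bilinear quantum systems,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{AKS} N. Aronszajn, A. Krzywicki, and J. Szarski, ``A unique continuation theorem for exterior differential forms on Riemannian manifolds,'' \emph{Ark. Mat.}, vol. 4, 1962.

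\end{thebibliography}

\end{document}
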